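# When Do the Parallel and Successive Relaxation Methods for Interval Constraints Follow the Same Path?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sugimoto, Fukushima and Ibaraki compared their Jacobi-type method for interval constrained quadratic programs with an SOR method. Their iteration counts suggest that the two methods travel along one curve, with an SOR sweep of parameter $\omega^o$ worth $2\omega^o/((2-\omega^o)\omega)$ Jacobi iterations of parameter $\omega$. We determine when this holds uniformly in the data, for feasible problems, zero initial multipliers and fixed parameters inside the convergence ranges.

For classes of Gram matrices that have bounded triangular parts and are closed under shrinking the off-diagonal part, we give a necessary and sufficient spectral condition. For a sparsity pattern, it is exactly Young's consistent ordering. If the Gram matrix is consistently ordered or has nonpositive off-diagonal entries, and $\omega<1$, then the matched primal iterates after $k$ sweeps differ by $O((\log k/k)^{1/4})$ times the initial error. The constant does not depend on the size, rank, conditioning or degeneracy of the problem. The exponent $1/4$ is best possible, already for ten constraints.

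**Key Words.** Quadratic programming, interval constraints, Jacobi method, SOR method, consistent ordering, subgradient flow.

## 1 Introduction

We study iterative methods for the projection problem

$$\text{minimize}\quad \tfrac12\|x-x^0\|_Q^2\qquad\text{subject to}\quad \gamma\le Ax\le\delta. \tag{1}$$

Here $Q$ is symmetric positive definite, $\|x\|_Q^2=x^TQx$, and $A$ is an $m\times n$ matrix with nonzero rows $a_i^T$. Infinite bounds are allowed. We always assume that (1) is feasible, write $x^*$ for its solution, and suppose that $d=\|x^*-x^0\|_Q>0$. The *Gram matrix* $G$ is $AQ^{-1}A^T$, scaled symmetrically to have unit diagonal. With $L$ strictly lower triangular, we write

$$G=I+L+L^T,\qquad S=\tfrac12(L-L^T).$$

Hildreth's method [6] was adapted to (1) by Herman and Lent [5], and an SOR version was studied by Shimazu, Fukushima and Ibaraki [13]. Sugimoto, Fukushima and Ibaraki [14] introduced a parallel method of Jacobi type and tested it against SOR.

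Their tables contain two regularities on which they do not comment. In every row of their Tables 1 and 2, halving the Jacobi parameter $\omega$ doubles the iteration count to within six iterations, although the counts reach $15{,}000$. In their Table 5, the Jacobi count multiplied by $\omega$ is close to six times the SOR count for $\omega^o=1.5$, and six is the corresponding value of

$$\tau^o=\frac{2\omega^o}{2-\omega^o}. \tag{2}$$

This leads to our question. *Do the two methods visit essentially the same points, so that the choice of method and parameter only sets the speed?* For a single problem both sequences eventually approach $x^*$. The question therefore concerns estimates that are uniform in the data, and that cover the arbitrarily long phase in which the active constraints are still changing.

The number (2) is classical. For consistently ordered linear systems, Young's eigenvalue relation [15] gives it as the limiting ratio of the asymptotic rates of SOR and Jacobi. Kahan [7] obtained approximate extensions for Stieltjes matrices, and Garabedian [4] interpreted SOR on fine grids as a time-stepping scheme. With constraints, Cryer [3] analyzed the asymptotic rate through the linear iteration on the final active set. Global estimates for sequential methods, such as the recent one in [16], bound a contraction factor and do not locate the iterates.

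Miyatake, Sogabe and Zhang [10], and Miyatake and Sogabe [9] in the projected case, identify SOR with a discrete gradient scheme of step $\tau^o$. That scheme is consistent with the gradient flow as $\omega^o\to0$. For fixed $\omega^o$, we shall see that it may or may not follow the flow. Error estimates for implicit and forward-backward discretizations of such flows are known [2, 11], and we borrow the variational inequality technique of Nochetto, Savaré and Verdi [11]. The additional difficulties here are the skew term $S$ in SOR, which is not small, and the need for a pointwise estimate of the primal error.

In this paper we construct a curve $\bar x(t)$ from the problem alone and prove the following, for zero initial multipliers and $0<\omega^o<2$.

1. If $\omega\|G\|$ is bounded away from $2$ from below, the $k$th Jacobi iterate is within $O(dk^{-1/4})$ of $\bar x(k\omega)$. If $G$ is consistently ordered, or $I-|L|-|L|^T$ is positive semidefinite, the $k$th SOR iterate is within $O(d(\log k/k)^{1/4})$ of $\bar x(k\tau^o)$, with a constant depending only on $\omega^o$.
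2. Take a class of Gram matrices with bounded $\|L\|$ that is closed under shrinking the off-diagonal part. The two methods agree uniformly on this class if and only if the compression of $S$ to the eigenspaces of $G$ with small eigenvalues tends uniformly to zero. When this fails, no other matching of the iteration numbers restores uniform agreement.
3. The exponent $1/4$ cannot be increased, even when two Jacobi runs are compared with each other.

Section 2 defines the methods and the curve, and Section 3 proves these results. Section 4 returns to the published iteration counts, and Section 5 contains closing remarks.

## 2 Two Relaxation Methods and a Continuous Path

Both methods are unaffected by the substitution $x\mapsto Q^{1/2}(x-x^0)$ and by positive scaling of the constraints, apart from a scaling of the multipliers. We therefore assume

$$Q=I,\qquad x^0=0,\qquad \|a_i\|=1,\qquad G=AA^T.$$

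A dual vector $u$ has the primal point $x=-A^Tu$, so primal distances are measured by the seminorm $\|u\|_G=(u^TGu)^{1/2}$. With mid denoting the median, put

$$T_i^\omega(u)=u_i-\operatorname{mid}\{u_i,\ \omega(\delta_i-a_i^Tx),\ \omega(\gamma_i-a_i^Tx)\},\qquad x=-A^Tu.$$

**Algorithm 2.1** (parallel relaxation [14]). Choose $\omega>0$ with $\omega\|G\|<2$, and let $u^{(0)}=0$. At iteration $k$, set $u_i^{(k+1)}=T_i^\omega(u^{(k)})$ for all $i$ simultaneously.

**Algorithm 2.2** (SOR, cf. [13]). Choose $0<\omega^o<2$, and let $u^{(0)}=0$. At iteration $k$, start from $u=u^{(k)}$ and overwrite $u_i$ by $T_i^{\omega^o}(u)$ for $i=1,\dots,m$ in turn. The result is $u^{(k+1)}$.

In both cases $x^{(k)}=-A^Tu^{(k)}$. When the algorithms appear together, the SOR iterates carry a hat.

The dual of (1) is the minimization of

$$F(u)=\tfrac12u^TGu+h(u),\qquad h(u)=\sup_{\gamma\le z\le\delta}z^Tu.$$

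We have $F(0)=0$ and $\min F=-d^2/2$, and every minimizer has primal point $x^*$. For $g\in\partial F(u)$,

$$F(v)\ge F(u)+\langle g,v-u\rangle+\tfrac12\|v-u\|_G^2. \tag{3}$$

The median in $T_i^\omega$ equals $\omega(s_i-a_i^Tx)$, where $s_i$ is the projection of $u_i/\omega+a_i^Tx$ onto $[\gamma_i,\delta_i]$. Hence, with $\Delta_k=u^{(k+1)}-u^{(k)}$, both algorithms satisfy

$$B\Delta_k+Gu^{(k)}+s^{(k+1)}=0,\qquad s^{(k+1)}\in\partial h(u^{(k+1)}). \tag{4}$$

The matrix $B$ and two associated constants are

$$\begin{aligned}
&\text{Algorithm 2.1:}&&B=I/\omega,&&\tau=\omega,&&\kappa=2/(2-\omega\|G\|),\\
&\text{Algorithm 2.2:}&&B=I/\omega^o+L=I/\tau^o+\tfrac12G+S,&&\tau=\tau^o,&&\kappa=1.
\end{aligned}$$

By (3) and (4), $F(u^{(k)})-F(u^{(k+1)})\ge\Delta_k^T(B-\frac12G)\Delta_k$. In both cases this gives

$$\|\Delta_k\|^2\le\kappa\tau\,[F(u^{(k)})-F(u^{(k+1)})]. \tag{5}$$

A *trajectory* is a solution of $\dot w\in-\partial F(w)$. We use the following facts from [1, Theorems 3.1 and 3.2]. Every point of $\operatorname{dom}F=\operatorname{dom}\partial F$ starts a unique Lipschitz trajectory. Its right derivative $\dot w(t)$ exists for every $t$ and is the element of least norm in $-\partial F(w(t))$. The speed $\|\dot w\|$ is nonincreasing, and $\frac d{dt}F(w)=-\|\dot w\|^2$ almost everywhere. By (3), two trajectories satisfy

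$$\tfrac12\tfrac d{dt}\|w-\tilde w\|^2\le-\|w-\tilde w\|_G^2. \tag{6}$$

The *path* of problem (1) is $\bar x(t)=-A^Tw(t)$, where $w$ is the trajectory with $w(0)=0$.

**Lemma 2.1.** *Let $w$ be a trajectory with $F(w(0))-\min F\le E$. Then, for $0\le t'<t$,*

$$\int_0^\infty\|\dot w\|^2\le E,\qquad t\|\dot w(t)\|^2\le E,\qquad F(w(t'))-F(w(t))\le\frac{t-t'}{t}E, \tag{7}$$

$$\int_{t'}^\infty\|\dot w\|_G^2\le\tfrac12\|\dot w(t')\|^2,\qquad \int_0^\infty t\|\dot w(t)\|_G^2\,dt\le\tfrac12E. \tag{8}$$

*Proof.* The function $\|\dot w\|^2$ is nonincreasing and has integral at most $E$, which gives (7). Apply (6) to $\tilde w=w(\cdot+r)$, integrate from $t'$, divide by $r^2$ and let $r\downarrow0$. Fatou's lemma gives the first inequality of (8). Integrating it over $t'$ gives the second. □

## 3 Comparison Theorems

We first compare a general splitting with a trajectory and specialize the result to the two algorithms. We then show that the resulting condition on $G$ is necessary and that the exponent is optimal.

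### 3.1 Estimates for a General Splitting

In this subsection, $\{u^{(k)}\}$ is any sequence in $\operatorname{dom}F$ satisfying (4) and (5), and $C$ denotes constants that depend only on an upper bound for $\kappa$. Suppose that

$$G=R^TR,\qquad B=I/\tau+X^TR+R^TY+Z,\qquad \|R\|,\|X\|,\|Y\|\le M. \tag{9}$$

Put $\nu=1+\tau M^2$ and $\zeta=\tau\|Z\|$. In place of the squared distance we use the possibly indefinite form

$$H(a)=\tfrac12\|a\|^2+\tau\langle Ra,Xa\rangle.$$

If $a$ is the difference of two points of the level set $\{F\le\min F+E\}$, then (3) at a minimizer gives $\|Ra\|^2\le8E$. For such $a$ it follows that

$$\tfrac14\|a\|^2-8\nu\tau E\le H(a)\le\tfrac34\|a\|^2+8\nu\tau E. \tag{10}$$

**Lemma 3.1.** *For every $k$ and every $v\in\operatorname{dom}F$,*

$$\tau[F(u^{(k+1)})-F(v)]\le H(u^{(k)}-v)-H(u^{(k+1)}-v)+4\nu\|\Delta_k\|^2+\zeta\|\Delta_k\|\,\|u^{(k+1)}-v\|. \tag{11}$$

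*Proof.* Write $\Delta=\Delta_k$, $a=u^{(k)}-v$, $a'=a+\Delta$ and $z=Ru^{(k)}+Y\Delta$. Expanding the quadratic part of $F$ about $z$ and using the convexity of $h$, we obtain

$$F(u^{(k+1)})-F(v)\le\langle R^Tz+s^{(k+1)},a'\rangle+\tfrac12\|(R-Y)\Delta\|^2-\tfrac12\|Ra+Y\Delta\|^2.$$

By (4) and (9),

$$\begin{aligned}
\tau\langle R^Tz+s^{(k+1)},a'\rangle&=-\langle\Delta,a'\rangle-\tau\langle R\Delta,Xa'\rangle-\tau\langle Z\Delta,a'\rangle\\
&=H(a)-H(a')-\tfrac12\|\Delta\|^2+\tau\langle Ra,X\Delta\rangle-\tau\langle Z\Delta,a'\rangle.
\end{aligned}$$

Moreover $\langle Ra,X\Delta\rangle-\frac12\|Ra+Y\Delta\|^2\le\frac12\|(X-Y)\Delta\|^2$. Since $R-Y$ and $X-Y$ have norm at most $2M$, (11) follows. □

**Lemma 3.2.** *Let $w$ be a trajectory, and let $F(u^{(0)})$ and $F(w(0))$ be at most $\min F+E$. Put $w_j=w(j\tau)$ and $e_j=u^{(j)}-w_j$. Then*

$$\max_{j\le k}\|e_j\|\le C\Big(\|e_0\|+\sqrt{\nu\tau E}+\tau\|X\|\int_0^{k\tau}\|\dot w\|_G\,dt+\zeta\sqrt{k\tau E}\Big).$$

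*Proof.* Let $r$ denote the left side. For $j<k$ and $j\tau\le t\le(j+1)\tau$, put $a(t)=u^{(j)}-w(t)$. Then $\|a\|\le r+\sqrt{\tau E}$ by (7). Using (3) with $g=-\dot w$, we get

$$\begin{aligned}
\tfrac d{dt}H(a)&\le F(u^{(j)})-F(w)-\tfrac12\|Ra\|^2-\tau\langle Ra,X\dot w\rangle-\tau\langle R\dot w,Xa\rangle\\
&\le F(u^{(j)})-F(w_{j+1})+\tfrac12\nu\tau\|\dot w\|^2+\tau\|X\|\,\|\dot w\|_G\,(r+\sqrt{\tau E}).
\end{aligned}$$

Integrate over the interval and add (11) at step $j$ with $v=w_{j+1}$. The terms $H(u^{(j)}-w_{j+1})$ and $F(w_{j+1})$ cancel, and the remaining values of $F$ telescope in $j$. By (5),

$$\sum_j\|\Delta_j\|^2\le\kappa\tau E,\qquad \sum_{j<k}\|\Delta_j\|\le\sqrt{\kappa k\tau E}.$$

Hence, for all $i\le k$,

$$H(e_i)\le H(e_0)+C\nu\tau E+b(r+\sqrt{\tau E}),\qquad b=\tau\|X\|\int_0^{k\tau}\|\dot w\|_G\,dt+\zeta\sqrt{\kappa k\tau E}.$$

By (10), $r^2\le C(\|e_0\|^2+\nu\tau E+b^2+br)$, which implies the assertion. □

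The next lemma passes from the dual distance to the primal one. Define

$$\varphi(t)=\big(\log(3+t)/t\big)^{1/2}.$$

**Lemma 3.3.** *In Lemma 3.2, let $w(0)=u^{(0)}$ and $k\ge1$. Then*

$$|F(u^{(k)})-F(w_k)|+\|e_k\|_G^2\le C\rho E,\qquad \rho=\zeta+\varphi(k/\nu).$$

*If $X=0$, one may take $\rho=\zeta+\sqrt{\nu/k}$.*

*Proof.* The left side is at most $9E$, so we may assume $\rho<1$. Let $k_0=\lceil\nu\rceil$. For $j\le k_0$, (5), (7) and the Cauchy–Schwarz inequality give $\|e_j\|\le C\sqrt{\nu\tau E}$. If $k>k_0$, then (8) gives

$$\int_{k_0\tau}^{k\tau}\|\dot w\|_G\,dt\le\sqrt{\tfrac12E\log(k/k_0)}.$$

Apply Lemma 3.2 from step $k_0$ onward, noting that $\tau\|X\|\le\sqrt{\nu\tau}$. For either definition of $\rho$, we obtain

$$r:=\max_{j\le k}\|e_j\|\le C\rho\sqrt{k\tau E}. \tag{12}$$

Let $p=\lceil\rho k\rceil$ and $i=k-p$. Since $\rho^2k\ge\nu\ge1$, we have $\rho k\le p\le\min\{2\rho k,k\}$. Sum (11) over the steps $j=i,\dots,k-1$ with the fixed point $v=w_i$. These steps have total length at most $\sqrt{\kappa p\tau E}$, and $\|u^{(j+1)}-w_i\|\le r+\sqrt{\kappa p\tau E}$. The monotonicity of $F(u^{(j)})$, together with (10) and (12), gives

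$$p\tau[F(u^{(k)})-F(w_i)]\le C(r^2+\nu\tau E+\zeta p\tau E)\le C\rho\,p\tau E.$$

By (7), $F(w_i)-F(w_k)\le2\rho E$. Thus $F(u^{(k)})-F(w_k)\le C\rho E$. Finally, (3), (7) and (12) yield

$$0\le\tfrac12\|e_k\|_G^2\le F(u^{(k)})-F(w_k)+r\|\dot w(k\tau)\|\le F(u^{(k)})-F(w_k)+C\rho E.$$

This supplies the two remaining bounds. □

### 3.2 Application to Algorithms 2.1 and 2.2

We return to $u^{(0)}=w(0)=0$, so that $E=d^2/2$. For either algorithm, with its own value of $\tau$, put

$$\mathcal E_k=\|x^{(k)}-\bar x(k\tau)\|^2+|F(u^{(k)})-F(w(k\tau))|,\qquad k\ge1.$$

**Theorem 3.1.** *For Algorithm 2.1, $\mathcal E_k\le Cd^2k^{-1/2}$, where $C$ depends only on a positive lower bound for $2-\omega\|G\|$.*

*Proof.* Use Lemma 3.3 with $R=A^T$, $X=Y=Z=0$ and $\nu=1+\omega\|G\|<3$. □

For $0<\eta\le1$, let $P_\eta$ be the orthogonal projector onto the span of the eigenvectors of $G$ with eigenvalues less than $\eta$. Define

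$$\psi_G(\eta)=\|P_\eta SP_\eta\|.$$

This function is nondecreasing. Since $S$ is skew, it vanishes whenever $G$ has at most one eigenvalue below $\eta$, counted with multiplicity.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for Algorithm 2.2 and every $\eta\in(0,1]$,*

$$\mathcal E_k\le Cd^2\big[\tau^o\psi_G(\eta)+\varphi(k/\nu)\big],\qquad \nu=1+4\tau^o(1+\|L\|)^2/\eta.$$

*Proof.* Let $R=G^{1/2}$ and $P=P_\eta$. Let $R^-$ invert $R$ on the range of $I-P$ and vanish on the range of $P$. Then $\|R^-\|\le\eta^{-1/2}$ and

$$\tfrac12G+S=(SR^-)R+R(\tfrac12R+R^-SP)+PSP.$$

Since $\|S\|\le\|L\|$ and $\|R\|\le1+\|L\|$, (9) holds with $Z=PSP$ and $M=2(1+\|L\|)/\sqrt\eta$. Apply Lemma 3.3. □

For two classical families of matrices, all dependence on $G$ can be removed. A graph on $\{1,\dots,m\}$ is *consistently ordered* if there are integers $J_i$ such that $J_i=J_j+1$ for every edge $\{i,j\}$ with $i>j$. We apply the term to $G$ through the graph of its nonzero off-diagonal entries.

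**Theorem 3.3.** *Suppose that*

$$I+zL+\bar zL^T\succeq0\quad\text{for all complex } z \text{ with } |z|=1. \tag{13}$$

*Then $\|G\|\le2$, and Algorithm 2.2 satisfies $\mathcal E_k\le Cd^2\varphi(k/(1+2\tau^o))$ with an absolute constant $C$. Condition (13) holds if $G$ is consistently ordered. It also holds if $I-|L|-|L|^T\succeq0$, with absolute values taken entrywise.*

*Proof.* Taking $z=-1$ gives $G\preceq2I$. The matrix Fejér–Riesz theorem [12] states that a matrix trigonometric polynomial which is positive semidefinite on the unit circle equals $W(z)^*W(z)$ there, for a matrix polynomial $W$ of no larger degree. Thus there are $R_0,R_1$ with

$$R_0^*R_0+R_1^*R_1=I,\qquad R_0^*R_1=L.$$

By stacking real and imaginary parts, we may take them real. For $R=R_0+R_1$ we have

$$R^TR=G,\qquad \tfrac12G+S=\tfrac12I+L=\tfrac12(R_0^TR+R^TR_1).$$

So (9) holds with $Z=0$ and $M^2=2$, and Lemma 3.3 applies.

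If $G$ is consistently ordered, the matrix in (13) equals $UGU^*$ with $U=\operatorname{diag}(z^{J_i})$. In the other case, its quadratic form at $v$ is at least $|v|^T(I-|L|-|L|^T)|v|\ge0$. □

The second family contains every $G$ with nonpositive off-diagonal entries, in any ordering. An example is a node-arc incidence matrix $A$ with diagonal $Q$.

To compare the algorithms directly, let

$$j(k)=\lceil k\tau^o/\omega\rceil.$$

The times $j(k)\omega$ and $k\tau^o$ differ by at most $\omega$. So (7) and $\omega\|G\|<2$ give

$$\|\bar x(j(k)\omega)-\bar x(k\tau^o)\|^2\le d^2\omega/(k\tau^o). \tag{14}$$

Combining (14) with Theorems 3.1 and 3.3 yields the following.

**Corollary 3.1.** *Let $0<\omega<1$ and $0<\omega^o<2$. There is a constant $C$, depending only on these two numbers, such that every feasible problem satisfying (13) has*

$$\|\hat x^{(k)}-x^{(j(k))}\|\le Cd\,(\log k/k)^{1/4},\qquad k\ge2.$$

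### 3.3 A Necessary and Sufficient Condition

Let $\mathcal G$ be a set of positive semidefinite matrices with unit diagonal, possibly of different orders. We call it *admissible* if $\sup_{\mathcal G}\|L\|<\infty$ and if $(1-\varepsilon)G+\varepsilon I\in\mathcal G$ whenever $G\in\mathcal G$ and $0<\varepsilon<1$.

**Theorem 3.4.** *Let $\mathcal G$ be admissible. Fix $0<\omega^o<2$ and $\omega>0$ with $\omega\sup_{\mathcal G}\|G\|<2$. The following are equivalent, where the suprema in (b) and (c) run over all feasible problems with Gram matrix in $\mathcal G$.*

(a) $\sup_{G\in\mathcal G}\psi_G(\eta)\to0$ *as* $\eta\to0$.

(b) $\sup\|\hat x^{(k)}-x^{(j(k))}\|/d\to0$ *as* $k\to\infty$.

(c) $\sup\inf_j\|\hat x^{(k)}-x^{(j)}\|/d\to0$ *as* $k\to\infty$.

*Proof.* To derive (b) from (a), use Theorems 3.1 and 3.2 and (14), letting first $k\to\infty$ and then $\eta\to0$. Clearly (b) implies (c).

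Suppose that (c) holds and (a) fails. There is then $c>0$ such that, for every small $\varepsilon$, some $G\in\mathcal G$ has $\psi_G(\varepsilon^2)\ge c$. Since $S$ is skew, the range of $P_{\varepsilon^2}$ contains orthonormal vectors $v,v'$ with $\langle Sv,v'\rangle\ge c$.

Take the problem with Gram matrix $G'=(1-\varepsilon)G+\varepsilon I$ and $\gamma=\delta=-G'v$. It is feasible, its dual solution is $v$, and

$$G'\succeq\varepsilon I,\qquad \|G'v-\varepsilon v\|\le\varepsilon^2,\qquad \|G'v'-\varepsilon v'\|\le\varepsilon^2,\qquad d^2\le2\varepsilon.$$

The Jacobi iterates are $u^{(j)}=v-(I-\omega G')^jv$. For $\mu\in[\varepsilon,\varepsilon+\varepsilon^2]$ and small $\varepsilon$,

$$|(1-\omega\mu)^j-(1-\omega\varepsilon)^j|\le j\omega\varepsilon^2(1-\omega\varepsilon)^{j-1}\le\varepsilon.$$

Hence every $u^{(j)}$ is within $\varepsilon$ of the line through $v$.

Write $\hat u^{(k)}=\beta_kv+r_k$ with $r_k\perp v$, and let $c_k$ be the supremum in (c). By the preceding bound and (5),

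$$\|r_k\|\le\min\{\sqrt2\,c_k+\varepsilon,\ \sqrt{k\tau^o\varepsilon}\}.$$

Since $c_k\to0$, it follows that $\sup_k\|r_k\|\to0$ as $\varepsilon\to0$. Also $\|v-\hat u^{(k)}\|\le\sqrt2$, because $F$ decreases.

Summing (4) for this problem gives

$$B\hat u^{(k)}=G'\sum_{j<k}(v-\hat u^{(j)}). \tag{15}$$

Here $\|B\|$ is bounded and $\langle Bv,v'\rangle\ge c-o(1)$. Let $k^*=\lceil1/\varepsilon\rceil$. The inner product of (15) with $v'$ shows that $\beta_k\langle Bv,v'\rangle=o(1)$ uniformly for $k\le k^*$. Hence $\max_{k\le k^*}\|\hat u^{(k)}\|\to0$. Now take the inner product of (15) with $v$ at $k=k^*$. The left side tends to $0$ and the right side tends to $1$, a contradiction. □

**Theorem 3.5.** *Given a graph on $\{1,\dots,m\}$, let $\mathcal G$ consist of all positive semidefinite matrices with unit diagonal whose off-diagonal entries vanish outside its edges. Then the conditions of Theorem 3.4 hold if and only if the graph is consistently ordered.*

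*Proof.* The set $\mathcal G$ is admissible. For a consistently ordered graph, (b) follows from Theorems 3.1 and 3.3 and (14).

If every cycle had equally many ascending and descending steps, labels $J_i$ defined along a spanning forest would be valid on all edges. So a graph that is not consistently ordered has a cycle $i_0,\dots,i_{p-1},i_p=i_0$, with $p\ge3$, in which these numbers differ by some $q\ne0$.

Let $\phi=\pi/p$ and $c=1/(2\cos\phi)$. Give $G$ the entry $c$ on the edge $\{i_{p-1},i_0\}$, the entry $-c$ on the other edges of the cycle, and zero on all other off-diagonal positions. The eigenvalues of the block on the cycle are

$$1-\cos((2l+1)\phi)/\cos\phi\ge0,\qquad l=0,\dots,p-1,$$

so $G\in\mathcal G$.

Define $z_{i_j}=e^{\mathrm ij\phi}$ for $0\le j<p$, with zero entries elsewhere. Then $Gz=0$, and $G_{i_ji_{j+1}}\bar z_{i_j}z_{i_{j+1}}=-ce^{\mathrm i\phi}$ for every $j$. Therefore

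$$|z^*Sz|=\Big|\sum_{a>b}\operatorname{Im}(G_{ab}\bar z_az_b)\Big|=|q|\,c\sin\phi.$$

Thus $\psi_G(\eta)\ge|q|c\sin\phi/p$ for every $\eta$, and (a) fails. □

### 3.4 Optimality of the Exponent

If all constraints are equalities, diagonalizing $G$ shows that the Jacobi iterates are within $O(d/k)$ of the path. We now show that two inequalities suffice to produce the order $k^{-1/4}$. The first iteration leaves an offset in the multipliers that depends on the method. The offset has little effect on $x$ until a slowly moving multiplier returns to zero, which it does at different times in different runs.

By a *run* we mean one of the following, with an associated number $\theta$:

- the path itself, with $\theta=0$;
- Algorithm 2.1 with $0<\omega<1$, with $\theta=\omega$;
- Algorithm 2.2, with $\theta=\tau^o/2$.

We write $u[t]$ and $x[t]$ for the state of a run at time $t$. For an algorithm this is iterate number $\lceil t/\tau\rceil$.

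The examples have parameters $0<\beta\le1/10$, $N\ge1$ and a small $\varepsilon\ge0$. Define the symmetric $5\times5$ matrix $K$ and the vector $b$ by

$$y^TKy=\tfrac14(y_1-y_2)^2+\tfrac14(y_2-y_3)^2+\varepsilon(y_3-y_4)^2+N\varepsilon^2(y_4-y_5)^2,$$

$$b=(-\beta,1,\beta-1,0,0)^T+\varepsilon(1,1,1,1,-9)^T.$$

For small $\varepsilon$ we have $0\preceq K\prec I$. The matrices $e^{-tK}$ and $I-\omega K$ are entrywise nonnegative. Let

$$G=\begin{pmatrix}I&K-I\\K-I&I\end{pmatrix},\qquad A=G^{1/2},\qquad \delta=-\begin{pmatrix}b\\b\end{pmatrix},$$

and let $\gamma_i=\delta_i$, except that $\gamma_1=\gamma_6=-\infty$. Then $0\preceq G\preceq2I$, $G$ is consistently ordered, and

$$F(y,\tilde y)=f(y)+f(\tilde y)+\tfrac12(y-\tilde y)^T(I-K)(y-\tilde y). \tag{16}$$

Here $f(y)=\frac12y^TKy-b^Ty$ if $y_1\ge0$, and $f(y)=\infty$ otherwise. If $y(t)$ is a trajectory of $f$, then $(y(t),y(t))$ is a trajectory of $F$.

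For $\varepsilon=0$, the vectors $p=(1,0,-1,0,0)^T$ and $q=(1,-2,1,0,0)^T$ are eigenvectors of $K$ with eigenvalues $\frac14$ and $\frac34$, and $b=(\frac12-\beta)p-\frac12q$. The minimizers of $f$ with $y_4=y_5=0$ then have the form

$$y^\sigma=(2-4\beta)p-\tfrac23q+\tfrac\sigma3(1,1,1,0,0)^T.$$

For $\sigma\ge0$ we have $y_1^\sigma>\max\{0,y_3^\sigma\}$.

**Lemma 3.4.** *For $\varepsilon=0$, each run converges to a point $(y^\sigma,y^\sigma)$ with $\sigma\ge\theta\beta$. For Algorithm 2.1, equality holds if $\beta\le\omega/8$. For the path, $\sigma=O(\beta^2)$.*

*Proof.* The last two coordinates of each block stay zero. A matrix splitting method with $2B-G$ positive definite converges to a minimizer when it is applied to a convex quadratic bounded below on a polyhedron [8]. By (16), each algorithm therefore has a limit $u^\infty=(y^\sigma,y^\sigma)$.

In (4), we have $s^{(k+1)}=\delta-\pi_k\mathbf e_1-\pi_k'\mathbf e_6$, where the $\mathbf e_i$ are unit vectors. The numbers $\pi_k,\pi_k'$ are nonnegative, and each vanishes when the corresponding coordinate of $u^{(k+1)}$ is positive. The vector $\xi=(1,1,1,0,0,1,1,1,0,0)^T$ satisfies $G\xi=0$ and $\xi^T\delta=0$. Hence

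$$\xi^TBu^\infty=\sum_k(\pi_k+\pi_k').$$

For Algorithm 2.2 the left side is $(2/\omega^o-1)\sigma=\sigma/\theta$, and $\pi_0=\beta$. For Algorithm 2.1 it is $2\sigma/\omega$, and $\pi_0=\pi_0'=\beta$. This proves $\sigma\ge\theta\beta$.

In Algorithm 2.1 the two blocks coincide. Since $I-\omega K$ is entrywise nonnegative,

$$u_1^{(k)}\ge\omega\sum_{j<k}\Big[(\tfrac12-\beta)(1-\tfrac\omega4)^j-\tfrac12(1-\tfrac{3\omega}4)^j\Big].$$

The term with $j=0$ is $-\beta$. If $\beta\le\omega/8$, the next term exceeds $\beta$ and all later ones are positive. Then $\pi_k=\pi_k'=0$ for $k\ge1$, so $\sigma=\omega\beta$.

For the path, $\dot y=b-Ky+\pi(t)\mathbf e_1$ with $\pi\ge0$ and $\pi y_1=0$. Putting $z=e^{-t/4}$, we obtain in the same way

$$y_1(t)\ge\int_0^t(e^{-sK}b)_1\,ds=\tfrac23(1-z)(2-6\beta-z-z^2).$$

So $\pi$ vanishes after a time of order $\beta$, and $y$ converges. Almost everywhere on $\{\pi>0\}$ we have $y_1=\dot y_1=0$, and hence $\pi=\beta-y_2/4\le\beta+t\|b\|/4$. Thus $0\le\sigma=\int\pi\,dt=O(\beta^2)$. □

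Now fix two runs with $\theta>\theta'$, the second of which is not Algorithm 2.2. By Lemma 3.4, we can fix $\beta$ so that their offsets satisfy $\sigma>\sigma'\ge0$.

For $\varepsilon>0$, let $y(t)$ and $y'(t)$ be the trajectories of $f$ from $y^\sigma$ and $y^{\sigma'}$. The initial velocity of $y$ is $\varepsilon r^\sigma$, where

$$r^\sigma=(1,1,1,1,-9)^T+y_3^\sigma(\mathbf e_4-\mathbf e_3).$$

Thus both trajectories have speed at most $V\varepsilon$, where $V=\max\{\|r^\sigma\|,\|r^{\sigma'}\|\}$ is independent of $N$ and $\varepsilon$.

**Lemma 3.5.** *For every $\chi>0$ there is $N$ such that, for all sufficiently small $\varepsilon>0$, the problem is feasible, $d$ is bounded independently of $\varepsilon$, and*

$$\|u[t]-(y(t),y(t))\|\le\chi,\qquad \|u'[t]-(y'(t),y'(t))\|\le\chi\qquad\text{whenever }1\le N\varepsilon^2t\le2.$$

*Proof.* For $z_1\ge-y_1^\sigma$ we have $f(y^\sigma+z)-f(y^\sigma)=\frac12z^TKz-\varepsilon\langle r^\sigma,z\rangle$, and

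$$\langle r^\sigma,z\rangle=-5z_1+\sum_{j=1}^4\Big(\sum_{i>j}r_i^\sigma\Big)(z_{j+1}-z_j).$$

Minimizing separately in $z_1$ and in the four differences gives $f(y^\sigma)-\inf f\le81/(2N)+O(\varepsilon)$. By (16), $\inf F=2\inf f$. Quadratic programming duality now shows that the problem is feasible and that $d$ is bounded.

It suffices to treat the first run. Choose a time $t_0$, a multiple of $\tau$ in the discrete case, such that for $\varepsilon=0$ the state $u[t_0]$ is within $1/N$ of its limit, both in norm and in the value of $F$. The state at this fixed time depends continuously on $\varepsilon$. For an algorithm this is immediate. For the path it follows from the monotonicity of $\partial F$, since only its affine part varies with $\varepsilon$. So, for small $\varepsilon$,

$$\|u[t_0]-(y^\sigma,y^\sigma)\|\le2/N,$$

and at both points $F\le\min F+84/N$.

If the run is an algorithm, apply Lemma 3.2 to its iterates from $t_0$ onward and to $w=(y,y)$. Here $Z=0$, $M^2=2$ and $E=84/N$, and $\kappa$ is bounded. By (8),

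$$\int_0^{3/(N\varepsilon^2)}\|\dot w\|_G\,dt\le V\sqrt{3/N}.$$

The resulting error is $O(N^{-1/2})$, with a constant independent of $N$ and $\varepsilon$. If the run is the path, the same bound follows from (6). Shifting the time by $t_0$ and rounding it to a multiple of $\tau$ change $w$ by an amount that tends to zero with $\varepsilon$. It remains to choose $N$ large and then $\varepsilon$ small. □

**Lemma 3.6.** *Let $D=y-y'$ and $a=\min\{\sigma-\sigma',1\}/(10V)$. For every $N$ and all sufficiently small $\varepsilon$, there is $t$ with $1\le N\varepsilon^2t\le2$ and $D_4(t)-D_1(t)\ge a/4$.*

*Proof.* Fix $N$ and let $\varepsilon\to0$. Apply first-order perturbation theory to $K$, first for the term of order $\varepsilon$ and then, on the remaining kernel, for the term of order $\varepsilon^2$. The eigenvalues are

$$0,\qquad \mu_1\sim\tfrac54N\varepsilon^2,\qquad \mu_2\sim\tfrac43\varepsilon,$$

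together with two that tend to $\frac14$ and $\frac34$. The first three eigenvectors tend to the directions $(1,1,1,1,1)$, $(1,1,1,1,-4)$ and $(1,1,1,-3,0)$.

Until $y_1$ reaches zero, $\dot y=\varepsilon e^{-tK}r^\sigma$. Expansion in eigenvectors gives, uniformly in $t$,

$$\dot y_1(t)/\varepsilon=-1+2e^{-\mu_1t}-\tfrac13y_3^\sigma e^{-\mu_2t}+o(1)+O(e^{-t/5}). \tag{17}$$

The same formula holds for $y'$, with $\sigma'$ in place of $\sigma$. Integrating it and writing $s=\mu_1t$, we get

$$y_1'(t)=y_1^{\sigma'}-\tfrac14y_3^{\sigma'}(1-e^{-\mu_2t})+o(1)+\frac{\varepsilon}{\mu_1}\big[2(1-e^{-s})-s+o(1)\,s\big].$$

The sum of the first two terms is bounded and is at least $\frac34y_1^{\sigma'}>0$. The function $2(1-e^{-s})/s$ is decreasing, exceeds $1$ at $s=3/2$, and is less than $1$ at $s=2$. Since $\varepsilon/\mu_1\to\infty$, the first zero $T$ of $y_1'$ satisfies $3/2<\mu_1T<2$.

Because $e^{-tK}D(0)\ge0$, the trajectory $y$ also obeys the linear equation on $[0,T]$. Expanding $D(0)=\frac13(\sigma-\sigma')(1,1,1,0,0)^T$ gives

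$$D_i(T)=(\sigma-\sigma')\big(\tfrac15+\tfrac1{20}e^{-\mu_1T}\big)+o(1),\qquad i=1,\dots,4. \tag{18}$$

Let $t=T+a/\varepsilon$. For small $\varepsilon$ we have $1\le N\varepsilon^2t\le2$. Since $y_1(T)=D_1(T)>Va$, the coordinate $y_1$ stays positive on $[T,t]$. So (17) remains valid there and gives $\dot y_1\le-\varepsilon/2$, because $2e^{-3/2}-1<-1/2$. On the other hand, $y_1'(t)\ge0=y_1'(T)$. Therefore

$$D_1(t)\le D_1(T)-a/2.$$

The fourth coordinate is unconstrained, so

$$\dot D_4=\varepsilon(D_3-D_4)+N\varepsilon^2(D_5-D_4).$$

By (6), $D$ is bounded. By (18) and the bound on the speeds, $|D_3-D_4|\le o(1)+3V\varepsilon(t'-T)$ at each time $t'\in[T,t]$. Hence

$$|D_4(t)-D_4(T)|\le\tfrac32Va^2+o(1)\le\tfrac3{20}a+o(1).$$

Together with (18), these inequalities give $D_4(t)-D_1(t)\ge\frac7{20}a-o(1)$. □

**Theorem 3.6.** *Fix two runs with $\theta>\theta'$, the second being the path or Algorithm 2.1. There are $c>0$, a sequence of feasible problems, and corresponding times $t\to\infty$ such that*

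$$\|x[t]-x'[t]\|\ge c\,d\,t^{-1/4}.$$

*These problems have $m=n=10$, finite bounds and consistently ordered Gram matrices.*

*Proof.* Choose $N$ from Lemma 3.5 with $\chi=a/32$, and $t$ from Lemma 3.6. The first block $z$ of $u[t]-u'[t]$ satisfies $z_4-z_1\ge a/8$. By the quadratic part of (16),

$$\|x[t]-x'[t]\|^2\ge z^TKz\ge\frac\varepsilon3(z_4-z_1)^2\ge\frac{a^2}{192}(Nt)^{-1/2}.$$

Since $d$ is bounded, letting $\varepsilon\to0$ gives the estimate.

It remains to make the bounds finite. Every state of a run, including those inside an SOR sweep, has $F\le0$ and hence $\|x\|\le2d$. Replace $\gamma_1$ and $\gamma_6$ by a number below $\min\{-2d,\delta_1\}$. This changes neither $x^*$ nor any median in the algorithms. It also leaves the path unchanged: for $i=1,6$, almost everywhere on $\{w_i=0\}$ the subgradient of $h$ used by the path has $i$th component $a_i^T\bar x\ge-2d$. □

Thus the order of the primal estimate in Theorem 3.1 is exact. The primal estimates in Theorem 3.3 and Corollary 3.1 are exact up to the logarithm, the latter at least when $\tau^o>2\omega$, which includes all $\omega^o\ge1$.

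## 4 Numerical Results

The estimates also compare iteration counts. Let $k(\varepsilon)$ be the first iteration, and $T(\varepsilon)$ the first time on the path, at which the relative dual gap $2(F-\min F)/d^2$ is at most $\varepsilon$. Let $0<\varepsilon'<\varepsilon$. Under the hypotheses of Theorem 3.1 or Theorem 3.3, there is an integer $k_1\ge1$ such that the two gaps differ by at most $\varepsilon'$ for $k\ge k_1$. It depends only on $\varepsilon'$ and on $\omega\|G\|$ or $\omega^o$, respectively. Since both gaps are nonincreasing,

$$T(\varepsilon+\varepsilon')/\tau-k_1\ \le\ k(\varepsilon)\ \le\ T(\varepsilon-\varepsilon')/\tau+k_1. \tag{19}$$

The natural quantity to tabulate is therefore the iteration count multiplied by $\tau$. We have made no new computations. Table 1 rescales the counts published in [14, Table 5].

**Table 1.** Iteration counts from [14], multiplied by $\tau$.

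| $(n,m)$ | $\omega=0.3$ | $\omega=0.4$ | $\omega=0.5$ | $\omega^o=1.5$ | $\omega^o=1.7$ |
|---|---|---|---|---|---|
| (500,100) | 1525.5 | 1525.2 | 1525.0 | 1650 | 2924 |
| (500,200) | 2473.2 | 2472.8 | 2472.5 | 2496 | 3253 |
| (500,300) | 4250.4 | 4250.0 | 4384.0 | 4350 | 6097 |
| (1000,100) | 665.7 | 665.2 | 664.5 | 816 | 2221 |
| (1000,300) | 4414.8 | 4414.4 | 4414.0 | 4314 | 5769 |
| (1000,500) | 6684.6 | 6683.6 | 6683.0 | 7128 | 7945 |

The Jacobi columns nearly coincide, apart from one entry. For $\omega^o=1.5$ the SOR value is within 9% of them in five of the six rows. Agreement is poorer for $\omega^o=1.7$, where the bound in Theorem 3.2 is also larger.

These figures are only an illustration. They are averages obtained with a stopping test on the constraint residual, so (19) does not apply to them directly. Moreover, the random matrices used need not satisfy (13).

## 5 Conclusion

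We have compared the parallel relaxation method with SOR along the whole of their runs. On an admissible class of Gram matrices, either one SOR sweep is uniformly worth $\tau^o/\omega$ parallel iterations, or no matching of iteration numbers makes the two runs agree uniformly. The alternative is decided by the action of $S$ on the eigenvectors of $G$ with small eigenvalues. For a sparsity pattern, the first case is exactly consistent ordering. Under (13), the primal discrepancy decays with the optimal exponent $1/4$. We do not know whether the logarithm in Theorem 3.3 can be removed.

## References

[1] H. Brezis, *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert* (North-Holland, Amsterdam, 1973).

[2] A. Contreras and J. Peypouquet, Forward-backward approximation of nonlinear semigroups in finite and infinite horizon, *Commun. Pure Appl. Anal.* 20 (2021).

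[3] C.W. Cryer, The solution of a quadratic programming problem using systematic overrelaxation, *SIAM J. Control* 9 (1971) 385-392.

[4] P.R. Garabedian, Estimation of the relaxation factor for small mesh size, *Math. Tables Aids Comput.* 10 (1956) 183-185.

[5] G.T. Herman and A. Lent, A family of iterative quadratic optimization algorithms for pairs of inequalities, with application in diagnostic radiology, *Math. Prog. Study* 9 (1978) 15-29.

[6] C. Hildreth, A quadratic programming procedure, *Naval Res. Logistics Quart.* 4 (1957) 79-85.

[7] W. Kahan, *Gauss-Seidel Methods of Solving Large Systems of Linear Equations*, Ph.D. thesis, University of Toronto, 1958.

[8] Z.-Q. Luo and P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, *SIAM J. Opt.* 2 (1992) 43-54.

[9] Y. Miyatake and T. Sogabe, Adaptive projected SOR algorithms for nonnegative quadratic programming, arXiv:2112.05311.

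[10] Y. Miyatake, T. Sogabe and S.-L. Zhang, On the equivalence between SOR-type methods for linear systems and the discrete gradient methods for gradient systems, *J. Comput. Appl. Math.* 342 (2018) 58-69.

[11] R.H. Nochetto, G. Savaré and C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, *Comm. Pure Appl. Math.* 53 (2000) 525-589.

[12] M. Rosenblum, Vectorial Toeplitz operators and the Fejér-Riesz theorem, *J. Math. Anal. Appl.* 23 (1968) 139-147.

[13] Y. Shimazu, M. Fukushima and T. Ibaraki, A successive overrelaxation method for quadratic programming problems with interval constraints, *J. Oper. Res. Soc. Japan* 36 (1993).

[14] T. Sugimoto, M. Fukushima and T. Ibaraki, A parallel relaxation method for quadratic programming problems with interval constraints, *J. Comput. Appl. Math.* 60 (1995) 219-236.

[15] D.M. Young, Iterative methods for solving partial difference equations of elliptic type, *Trans. Amer. Math. Soc.* 76 (1954) 92-111.

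[16] A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, preprint, arXiv:2612.49630.
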